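# A Spectral Gap Does Not Lift the Curse of Dimensionality for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without assumptions on the data, a diffusion model needs exponentially many samples to reach a small Wasserstein error. The usual hard examples are shattered into many modes, so one may hope that an isoperimetric assumption removes the problem. We show that it does not. We construct nearly isotropic distributions on $\mathbb R^D$ with Poincaré constant $O(\log D)$, supported on smooth connected manifolds of dimension $k\asymp D/\log D$ whose reach is comparable to their diameter. A sample of size $e^{ck}$ from them is statistically indistinguishable from white noise, and no learner using it does appreciably better than outputting the origin. For Poincaré constant $\kappa\lesssim\log D$ we prove the lower bound $D^{\exp(c\kappa)}$, which is doubly exponential in $\kappa$. For $\kappa=D^\theta$, with any fixed $\theta\in(0,1]$, the sample complexity is $e^{\Theta(D)}$, as it is for arbitrary data.

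## 1 Introduction

Denoising diffusion probabilistic models, or DDPMs (Sohl-Dickstein et al., 2015; Ho et al., 2020), learn to generate data by undoing Gaussian noise. Most convergence theorems for them assume that the score has been learned accurately. Mbacke and Rivasplata (2024) asked for a Wasserstein guarantee that is computed from a finite sample, assumes nothing about the score error, and has no exponential dependence on the dimension. Their bound meets these requirements, but it does not tend to zero with the sample size.

The underlying question is which data can be learned from subexponentially many samples. Some assumption is needed, since the uniform law on exponentially many random points cannot be learned. A natural candidate is the Poincaré inequality, or spectral gap. It forbids bottlenecks and makes every Lipschitz statistic concentrate. It holds with constant $O(\log D)$ for all isotropic log-concave measures (Klartag, 2023), and it is compatible with the manifold hypothesis.

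This note shows that the Poincaré inequality does not suffice, even together with a strong form of the manifold hypothesis. The obstruction is statistical, so it applies to every architecture and training method.

### 1.1 Related Works

Sampling from accurate scores is well understood, first under a log-Sobolev inequality (Lee et al., 2022) and then for general data (De Bortoli, 2022; Chen et al., 2023; Benton et al., 2024). The optimal number of score evaluations is now known up to logarithms (Xun and Price, 2026; Wang and Zhang, 2026; arXiv:2612.31494). Statistical analyses give rates of the form $n^{-c/k}$ in intrinsic dimension $k$ (Oko et al., 2023; Tang and Yang, 2024; Chakraborty et al., 2026). These are informative only for samples exponential in $k$.

There is evidence that isoperimetry helps below this size. Poincaré and log-Sobolev constants control the efficiency of score matching over a given model class (Koehler et al., 2023). Under Gaussian and related measures, Lipschitz functions can be learned to fixed accuracy from polynomially many samples (Bizeul and Klartag, 2025).

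The standard lower bounds do not address isoperimetric data at the scale $\sqrt D$ of a data point. Constructions on separated points (Singh and Póczos, 2018; Niles-Weed and Rigollet, 2022) have no spectral gap. Bounded perturbations of a density (Niles-Weed and Berthet, 2022) keep the gap but move the measure too little: if $\mu$ has Poincaré constant $\kappa$ and $\nu\le2\mu$, then Cauchy–Schwarz gives $W_1(\mu,\nu)\le\sqrt\kappa$. Pseudorandom constructions (Chen et al., 2022) give computational hardness only.

Our proofs use two known ideas. Quotienting by a good lattice or code removes low frequencies; Khot and Naor (2006) used this to prove nonembeddability theorems. Gaussian fields embed manifolds with controlled distortion and reach (Baraniuk and Wakin, 2009; Adler et al., 2018). The short code of Barak et al. (2015), a graph with good expansion and many low eigenvalues, is close in spirit.

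### 1.2 Our contributions

We prove the following bounds on the number of samples needed for any nontrivial Wasserstein accuracy.

| Poincaré constant $\kappa$ | Samples needed |
|---|---|
| $C\le\kappa\le C\log D$ | at least $D^{\exp(c\kappa)}$ |
| $\kappa=C\log D$ | at least $\exp(cD/\log D)$ |
| $\kappa=D^\theta$, $\theta\in(0,1]$ fixed | $\exp(\Theta(D))$ |

To our knowledge, no exponential lower bound at this accuracy was known under a polylogarithmic Poincaré constant. Below these sample sizes, no trained denoiser appreciably beats a linear one, although the true denoiser is almost perfect. No bound computed from the sample can certify a nontrivial error, even for a model that is exactly right.

We also give an isotropic distribution with Poincaré constant $O(1)$ that no DDPM with contracting backward maps and a standard noise schedule can approximate, whatever the amount of data.

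## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for $\mathcal N(0,I_D)$, $W_1$ for the Wasserstein distance of order one, and $\mathrm{TV}$ for total variation. The letters $c,C$ denote positive absolute constants.

A probability measure $\mu$ has *Poincaré constant at most $\kappa$* if $\operatorname{Var}_\mu f\le\kappa\,\mathbb E_\mu|\nabla f|^2$ for every smooth $f$. The instance space $\mathcal X$ is the centered ball of radius $2\sqrt D$. The class $\mathcal P(D,\kappa)$ consists of the measures on $\mathcal X$ with Poincaré constant at most $\kappa$ and covariance between $\frac12I$ and $2I$. A *learner* is any measurable, possibly randomized, map from a sample to a probability measure on $\mathbb R^D$.

### 2.1 Denoising Diffusion Models

**The forward process.** Given a schedule $\alpha_t\in(0,1)$, put $\bar\alpha_t=\prod_{i\le t}\alpha_i$. The noisy datum is $x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,z$, where $x_0\sim\mu$ and $z\sim\gamma$. A noise predictor $\hat z$ has loss per coordinate
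$$\ell_t(\hat z)=\tfrac1D\,\mathbb E|\hat z(x_t)-z|^2 .$$

**The backward process.** Draw $x_T\sim\gamma$. For $t=T,\dots,2$, set $x_{t-1}=g^t(x_t)+\sigma_t\xi_t$ with independent $\xi_t\sim\gamma$. Output $g^1(x_1)$. If each $g^t$ is $K_t$-Lipschitz, the output is a $\mathsf L$-Lipschitz function of the Gaussian vector $(x_T,\xi_T,\dots,\xi_2)$, where
$$\mathsf L^2=\prod_{t=1}^TK_t^2+\sum_{t=2}^T\sigma_t^2\prod_{i<t}K_i^2 .\tag{1}$$

### 2.2 Additional Definitions

Let $\Lambda\subset\mathbb R^k$ be a lattice of full rank and let $\mathbb T=\mathbb R^k/\Lambda$. The frequencies of $\mathbb T$ form the lattice $\Lambda^*=\{\omega:\langle\omega,\lambda\rangle\in2\pi\mathbb Z\ \text{for all }\lambda\in\Lambda\}$. A *design* is such a torus with a symmetric, finitely supported probability $p$ on $\Lambda^*$. Put
$$g=\min_{\omega\in\Lambda^*\setminus\{0\}}|\omega|^2,\qquad \beta=\sum_\omega p(\omega)^2 .$$
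Thus $g$ is the spectral gap of $\mathbb T$, and $1/\beta$ is the effective number of frequencies in use. Define
$$\Phi(x)=\big(\sqrt{p(\omega)}\cos\langle\omega,x\rangle,\ \sqrt{p(\omega)}\sin\langle\omega,x\rangle\big)_\omega\in\mathbb R^M,\qquad K(x)=\sum_\omega p(\omega)e^{i\langle\omega,x\rangle}.$$
Then $|\Phi(x)|=1$ and $\langle\Phi(x),\Phi(y)\rangle=K(x-y)$. For uniform $x\in\mathbb T$ we have $\mathbb EK(x)^2=\beta$.

For $R\ge3$, the design is *$R$-regular* if there is a norm $\|\cdot\|_*\ge2|\cdot|$ with two properties. Every point of $\mathbb T$ has a representative with $\|x\|_*\le R$, and for all $v,x\in\mathbb R^k$,
$$\sum_\omega p(\omega)\langle\omega,v\rangle^2\le2|v|^2,\qquad \sum_\omega p(\omega)\langle\omega,v\rangle^2\langle\omega,x\rangle^2\le|v|^2\|x\|_*^2 .\tag{2}$$

Let $G$ be a $D\times M$ matrix of independent standard Gaussians. Our hard distribution $\mu_G$ is the law of
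$$F(x)=G\Phi(x),\qquad x\ \text{uniform on }\mathbb T .$$

We use three published facts.

**(F1)** For a bounded set $\mathcal T\subset\mathbb R^M$, with probability at least $1-2e^{-u^2}$,
$$\sup_{\xi\in\mathcal T}\big||G\xi|-\sqrt D|\xi|\big|\le C\int_0^\infty\sqrt{\log N(\mathcal T,r)}\,dr+Cu\sup_{\xi\in\mathcal T}|\xi| ,$$
where $N(\mathcal T,r)$ is the covering number. This combines the matrix deviation inequality with Dudley's bound (Vershynin, 2018, Sections 9.1 and 8.1).

We need one consequence. Suppose $\mathcal T$ lies in the ball of radius 2 and $N(\mathcal T,r)\le(CR/r)^{2k}$ for $r\le2$. Suppose also that $k\log R\le\alpha D$, with $\alpha$ small enough in terms of $\eta$. Then, with probability at least $1-2e^{-c\eta^2D}$,
$$\big||G\xi|-\sqrt D|\xi|\big|\le\eta\sqrt D\quad\text{for all }\xi\in\mathcal T.\tag{3}$$

**(F2)** For every large $k$ there is a self-dual lattice $\Lambda_0\subset\mathbb R^k$, of covolume one, whose nonzero vectors have squared length at least $k/20$. This is the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). Its covering radius is at most $k/2$ (Banaszczyk, 1993).

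**(F3)** A compact submanifold has reach at least $\rho$ if $\operatorname{dist}(y'-y,T_y)\le|y'-y|^2/(2\rho)$ for all its points $y,y'$. Here $T_y$ is the tangent space at $y$ (Federer, 1959, Theorem 4.18).

### 2.3 Our Approach

Three quantities govern the construction.

- The support of $\mu_G$ is thin when $k\log R\ll D$.
- The Poincaré constant of $\mu_G$ is at most $4D/g$.
- Samples from $\mu_G$ look Gaussian until their number reaches about $(D\beta)^{-1/2}$.

We therefore want very many frequencies whose length is comparable to the shortest one. On the standard torus there are only polynomially many. On a torus whose frequency lattice is a dense sphere packing there are exponentially many. Such a torus has a much larger diameter $R$, but the diameter enters only through its logarithm.

## 3 Main Result

### 3.1 Theorem Statement

**Theorem 3.1.** *For every $\varepsilon\in(0,\frac14]$ there are $a,A,D_0>0$ with the following property. For $D\ge D_0$ and $A\le\kappa\le D$, set*
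$$H=\begin{cases}e^{a\kappa}\log D,&\kappa<A\log D,\\[2pt] \dfrac{D}{\log D}\,\log\dfrac{\kappa}{\log D},&\kappa\ge A\log D.\end{cases}$$
*There is a random measure $\mu\in\mathcal P(D,\kappa)$, supported in the ball of radius $(1+\varepsilon)\sqrt D$, such that the following holds. Let $S$ consist of $n\le e^{aH}$ independent draws from $\mu$.*

1. *The law of $S$, averaged over $\mu$, is within $e^{-aH}$ of $\gamma^{\otimes n}$ in total variation.*
2. *For every learner $\hat\pi$, with probability at least $1-e^{-aH}$,*
$$W_1(\mu,\hat\pi(S))\ge(1-\varepsilon)\sqrt D .$$
3. *If $\kappa\ge A\log D$, the support of $\mu$ is a compact connected smooth submanifold without boundary. Its dimension $k$ lies between $aD/\log D$ and $D/\log D$, and its reach is at least $\sqrt D/40$.*

**Remark 3.1.** Some comments on the statement follow.

- The point mass at the origin has error at most $(1+\varepsilon)\sqrt D$. Part 2 therefore says that the sample is of almost no use. By averaging, every learner fails on some fixed $\mu\in\mathcal P(D,\kappa)$.

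- For $\kappa=D^\theta$ and large $D$ we have $H\ge\theta D/2$. Conversely, $\mathcal X$ splits into $e^{CD}$ cells of diameter $\sqrt D/4$. So $e^{O(D)}$ samples bring the empirical measure within $\sqrt D/2$ of any distribution on $\mathcal X$. The order of the exponent is thus sharp in this range.

- At $\kappa=A\log D$, the proof gives a Poincaré inequality with the tangential gradient and constant $O(D/k)$. This is the order attained by a round $k$-sphere of the same radius. Testing on the coordinates shows that no measure of total variance at least $D/2$ on a $k$-manifold does better than $D/(2k)$. Reach and spectral gap are both of optimal order, and $e^{ak}$ samples still fail.

- Rescaling by $\kappa^{-1/2}$ gives a rate. Among distributions on $\mathcal X$ with Poincaré constant at most 1, the minimax error is at least
$$c\sqrt{\frac{D}{\log(2+\log n/\log D)}}\qquad\text{for large }D\text{ and all }n\le e^{cD/\log D}.$$
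To see this, take $\varepsilon=\frac14$ and $\kappa=C\log(2+\log n/\log D)$.

- Sample-based certificates fail as well. Let the model $\pi_0$ be $\gamma$ projected onto $\mathcal X$. Suppose a statistic satisfies $W_1(\mu,\pi_0)\le B(S)$ with probability $1-\delta$ for every $\mu\in\mathcal P(D,\kappa)$. By parts 1 and 2, $B(S)\ge(1-\varepsilon)\sqrt D$ with probability at least $1-\delta-o(1)$, even when the data come from $\pi_0$ itself.

### 3.2 Proof of the main theorem

Put $\eta=\varepsilon/40$. Fix $\alpha\in(0,1)$ small enough for (3), and such that $\alpha(2+\log(1/\eta))\le\eta^2$. Set
$$A=10^5/\alpha^2,\qquad a_1=\min\{\alpha/130,\ 1/(4A)\}.$$
The constant $a\le a_1$ is chosen at the end. Throughout, $D$ is large in terms of $\varepsilon$, so that $\log D\le H\le D$.

We first describe the geometry of $\mu_G$.

**Lemma 3.2.** *Consider an $R$-regular design with $k\log R\le\alpha D$. Outside an event of probability at most $4e^{-c\eta^2D}+6D\sqrt\beta$, the following hold.*

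- *(a) Every point of $\operatorname{supp}\mu_G$ has norm within $\eta\sqrt D$ of $\sqrt D$.*
- *(b) The support contains an $\eta\sqrt D$-net with at most $e^{\eta^2D}$ points.*
- *(c) $\mu_G\in\mathcal P(D,4D/g)$.*

*Proof.* For $r\le R$, the torus has an $r$-net in $\|\cdot\|_*$ with at most $(3R/r)^k$ points. By (2),
$$|\partial_v\Phi(x)|\le\sqrt2|v|,\qquad|\Phi(x)-\Phi(y)|\le\|x-y\|_*,\qquad|\partial_v\Phi(x)-\partial_v\Phi(y)|\le|v|\,\|x-y\|_* .$$
So (3) applies to $\{\Phi(x)\}$ and to $\{\partial_v\Phi(x):|v|=1\}$. The first application gives (a). The second shows that $F$ is $2\sqrt D$-Lipschitz.

The image under $F$ of an $\eta$-net in $\|\cdot\|_*$ is therefore an $\eta\sqrt D$-net. Its size is at most $(3R/\eta)^k\le e^{\eta^2D}$, which proves (b).

For smooth $f$, Fourier expansion on $\mathbb T$ and the chain rule give
$$\operatorname{Var}_{\mu_G}f\le\frac1g\,\mathbb E|\nabla(f\circ F)|^2\le\frac{4D}g\,\mathbb E_{\mu_G}|\nabla f|^2 .$$

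It remains to control the covariance. The matrix $\mathbb E_x\Phi\Phi^\top$ has trace 1 and squared Frobenius norm $\beta$. Diagonalizing it shows that the second moment matrix $\Sigma$ of $\mu_G$ satisfies $\mathbb E\|\Sigma-I\|_F^2=(D^2+D)\beta$. The mean $b$ of $\mu_G$ satisfies $\mathbb E|b|^2=Dp(0)\le D\sqrt\beta$. Hence $\mathbb E\|\Sigma-bb^\top-I\|_{\rm op}\le3D\sqrt\beta$, and Markov's inequality completes (c). ∎

Next, a design with many frequencies produces samples that look Gaussian.

**Lemma 3.3.** *Averaged over $G$, the law of $n$ independent draws from $\mu_G$ is within $n\sqrt{D\beta}$ of $\gamma^{\otimes n}$ in total variation.*

*Proof.* Condition on the latent points $x_1,\dots,x_n$. The $D$ rows of the sample matrix are independent with law $\mathcal N(0,I+E)$, where $E_{ii}=0$ and $E_{ij}=K(x_i-x_j)$ for $i\ne j$.

Suppose $\|E\|_F\le\frac12$. Since $s-\log(1+s)\le s^2$ for $|s|\le\frac12$, the Kullback–Leibler divergence to $\gamma^{\otimes n}$ is at most $\frac D2\|E\|_F^2$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt D\|E\|_F$. If $\|E\|_F>\frac12$, this bound is trivial. Now average, using $\mathbb E\|E\|_F^2\le n^2\beta$. ∎

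A thin distribution whose samples look Gaussian cannot be learned.

**Lemma 3.4.** *Let $\mu$ be a random measure that always satisfies (a) and (b). Suppose the averaged law of $n+1$ draws from $\mu$ is within $\tau$ of $\gamma^{\otimes(n+1)}$. Put $J=\lceil1/\eta\rceil$. Then every learner using $n$ samples satisfies*
$$\mathbb P\big(W_1(\mu,\hat\pi)\le(1-\varepsilon)\sqrt D\big)\le\Big(\frac{J^2}\eta\,\big(2\tau+3e^{-\eta^2D}\big)\Big)^{1/J}.$$

*Proof.* Given $S$ and the learner's randomness, draw $\mu_1,\dots,\mu_J$ independently from the conditional law of $\mu$. We show that their points are almost orthogonal, so that no measure is close to all of them. Define
$$B_j=\Big\{x:\sup_{y\in\operatorname{supp}\mu_j}|\langle x,y\rangle|>6\eta D\Big\}.$$

Let $Z\sim\gamma$. Each net point $y$ has norm at most $2\sqrt D$, so $\mathbb P(|\langle Z,y\rangle|>4\eta D)\le2e^{-2\eta^2D}$. Also $\mathbb P(|Z|>2\sqrt D)\le e^{-D/2}$. A union bound over the net gives $\gamma(B_j)\le3e^{-\eta^2D}$.

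Fix $i\ne j$ and draw $X\sim\mu_i$. The pair $(S,X)$ has the law of $n+1$ draws from $\mu$. It is therefore within $2\tau$ of $(S,Z)$, with $Z$ independent of $S$. Given $S$, the measure $\mu_j$ is independent of $X$. It follows that
$$\mathbb E\,\mu_i(B_j)\le2\tau+3e^{-\eta^2D}.$$
By Markov's inequality, the event $\mathcal E=\{\sum_{i\ne j}\mu_i(B_j)\le\eta\}$ fails with probability at most $J^2(2\tau+3e^{-\eta^2D})/\eta$.

Assume $\mathcal E$, and take any coupling of $Y\sim\hat\pi$ with $X_i\sim\mu_i$ for $i\le J$. With probability at least $1-\eta$, the Gram matrix of the $X_i$ is entrywise within $6\eta D$ of $D\cdot I_J$. Let $\bar X$ be their average. The coefficients of $X_i-\bar X$ have $\ell_1$ norm at most 2 and squared $\ell_2$ norm $1-1/J$. On this event, therefore,
$$(1-25\eta)D\le|X_i-\bar X|^2\le(1+24\eta)D .$$
Since $\sum_i\langle X_i-Y,X_i-\bar X\rangle=\sum_i|X_i-\bar X|^2$, we obtain
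$$\frac1J\sum_i|X_i-Y|\ge\frac{1-25\eta}{\sqrt{1+24\eta}}\sqrt D\ge(1-37\eta)\sqrt D .$$
Gluing optimal couplings along $Y$ gives $\frac1J\sum_iW_1(\mu_i,\hat\pi)\ge(1-38\eta)\sqrt D>(1-\varepsilon)\sqrt D$.

Let $q$ be the conditional probability that $W_1(\mu,\hat\pi)\le(1-\varepsilon)\sqrt D$. On $\mathcal E$, this inequality cannot hold for all $J$ copies. Hence $(\mathbb Eq)^J\le\mathbb Eq^J\le\mathbb P(\mathcal E^c)$. ∎

It remains to construct the designs.

**Lemma 3.5.** *For every $\kappa\in[A,D]$ there is an $R$-regular design with*
$$k\log R\le\alpha D,\qquad 4D/g\le\kappa,\qquad\beta\le D^{-4}e^{-a_1H}.$$

*Proof.* We treat $\kappa\ge A\log D$ here and smaller $\kappa$ in Appendix A.1. Put
$$k=\Big\lfloor\frac{\alpha D}{2\log D}\Big\rfloor,\qquad L=\sqrt{\frac{\alpha\kappa}{16\log D}}\in[40,\sqrt D],\qquad\Lambda=L\Lambda_0,$$
with $\Lambda_0$ from (F2). Then $\Lambda^*=(2\pi/L)\Lambda_0$, so $g\ge k/L^2$. As $k\ge\alpha D/(4\log D)$, this gives $4D/g\le\kappa$.

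By Poisson summation,
$$\Theta(x):=\sum_{\lambda\in\Lambda}e^{-|x-\lambda|^2/2}=\Big(\frac{\sqrt{2\pi}}L\Big)^k\sum_{\omega\in\Lambda^*}e^{-|\omega|^2/2}e^{i\langle\omega,x\rangle}.\tag{4}$$

Let $x$ lie in the Voronoi cell of the origin, so that $|x-\lambda|\ge|\lambda|/2$ for all $\lambda\in\Lambda$. Derivatives of $e^{-|x|^2/2}$ of order at most six, in unit directions, are bounded by $Ce^{-|x|^2/4}$. Lattice points are $L\sqrt{k/20}$-separated, so at most $(2j+3)^k$ of them have norm below $(j+1)L\sqrt{k/20}$. The terms $\lambda\ne0$ thus contribute at most
$$C\sum_{j\ge1}(2j+3)^ke^{-j^2L^2k/320}\le Ce^{-k}$$
to $\Theta$ and to each of these derivatives.

Let $p$ be the Fourier weights in (4), restricted to a large centered ball and normalized. Take the ball large enough that the retained mass is at least 1, which is possible because $\Theta(0)>1$. Enlarging it further if necessary, we get
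$$K(x)=e^{-|x|^2/2}+O(e^{-k})\tag{5}$$
on the Voronoi cell, together with derivatives up to order six. For unit $v$, the second, fourth and sixth moments of $\langle\omega,v\rangle$ under $p$ are therefore $1$, $3$ and $15$, up to $O(e^{-k})$.

By Cauchy–Schwarz, (2) holds with $\|x\|_*=2|x|$. By (F2) we may take $R=Lk\le D^2$, and then $k\log R\le\alpha D$.

Finally, $\beta\le\max p\le(3/L)^k$. Since $\kappa/\log D\ge(144/\alpha)^2$,
$$\log\frac1\beta\ge\frac k2\log\frac{\alpha\kappa}{144\log D}\ge\frac k4\log\frac\kappa{\log D}\ge\frac{\alpha H}{16}\ge4\log D+a_1H .\qquad∎$$

**Lemma 3.6.** *For the design just constructed, with probability at least $1-8e^{-c\eta^2D}$, the map $F$ is an embedding and $F(\mathbb T)$ has reach at least $\sqrt D/40$.*

The proof is in Appendix A.2.

*Proof of Theorem 3.1.* Take the design of Lemma 3.5. Let $\mu$ be $\mu_G$ conditioned on the conclusions of Lemma 3.2, and also on that of Lemma 3.6 when $\kappa\ge A\log D$. Then $\mu\in\mathcal P(D,\kappa)$ and part 3 holds.

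Conditioning changes a law in total variation by at most the probability of the excluded event. By Lemma 3.3, the hypothesis of Lemma 3.4 holds with
$$\tau=(n+1)\sqrt{D\beta}+6D\sqrt\beta+12e^{-c\eta^2D}.$$
If $n\le e^{a_1H/4}$, then $2\tau+3e^{-\eta^2D}\le e^{-a_2H}$ for some $a_2>0$ depending only on $\varepsilon$. Choose $a=\min\{a_1/4,\ a_2/(2J)\}$. Part 1 follows at once, and Lemma 3.4 gives part 2. ∎

### 3.3 Special case: the DDPM of Ho et al. (2020)

We now state the consequences for training loss, model size and Lipschitz constants. In the two corollaries, $\mu$, $S$ and $H$ are those of Theorem 3.1.

**Corollary 3.7 (training loss).** *For every realization of $\mu$, the optimal noise predictor has loss at most $\varepsilon^2/(1-\bar\alpha_t)$. Every predictor $\hat z$ computed from $S$ has $\mathbb E\,\ell_t(\hat z)\ge(1-\varepsilon)\bar\alpha_t$.*

For comparison, the linear predictor $\sqrt{1-\bar\alpha_t}\,x_t$ uses no data and has loss at most $(1+\varepsilon)\bar\alpha_t$.

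*Proof.* Write $y=x_t/\sqrt{\bar\alpha_t}=x_0+\sigma z$, where $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. Let $s$ and $\hat s$ be the points of the net in (b) nearest to $x_0$ and to $y$. Then $|\hat s-s|^2\le2\langle y-s,\hat s-s\rangle$, so
$$|\hat s-x_0|\le3\eta\sqrt D+2\sigma U,\qquad U=\max_{s'\ne s}\frac{|\langle z,s'-s\rangle|}{|s'-s|},$$
where $s'$ ranges over the net. A standard normal variable $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2$. Jensen's inequality then gives $\mathbb EU^2\le4\log(\sqrt2e^{\eta^2D})\le5\eta^2D$. The predictor $(y-\hat s)/\sigma$ thus has loss at most $29\eta^2(1+\sigma^{-2})\le\varepsilon^2/(1-\bar\alpha_t)$.

For the lower bound, replace $(S,x_0)$ by independent standard Gaussians. This costs $\tau=o(1)$ in total variation. Given $(S,x_t)$, the vector $z$ is now Gaussian with covariance $\bar\alpha_tI$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. Hence
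$$\mathbb P\big(|\hat z-z|^2\le(1-\tfrac\varepsilon2)\bar\alpha_tD\big)\le\tau+\mathbb P\big(\chi_D^2\le(1-\tfrac\varepsilon2)D\big)\le\tfrac\varepsilon2 .\qquad∎$$

**Corollary 3.8 (model size).** *Fix a family of models described by at most $e^{aH/2}$ bits. With probability $1-o(1)$, every model in the family is at $W_1$ distance at least $\sqrt D/5$ from $\mu$.*

*Proof.* Discard the models with infinite first moment. For each remaining pair, choose a 1-Lipschitz function that attains their $W_1$ distance. Given $\lfloor e^{aH}\rfloor$ samples, select the model whose expectations of these functions are uniformly closest to the empirical ones.

By Hoeffding's inequality, with probability $1-o(1)$, all empirical means are within $o(\sqrt D)$ of their means under $\mu$. By the triangle inequality, the selected model then has error at most three times the best error in the family, plus $o(\sqrt D)$. By part 2 of Theorem 3.1, its error is at least $\frac34\sqrt D$. ∎

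The bound of Mbacke and Rivasplata (2024) is most favorable when all $K_t<1$. If also $\sigma_t^2\le1-\alpha_t$, then (1) gives $\mathsf L^2\le1+\log(1/\bar\alpha_T)$. Such models can fail even when the Poincaré constant is an absolute constant.

**Theorem 3.9 (Lipschitz constants).** *For infinitely many $D$ there is a centered $\mu\in\mathcal P(D,C)$ with identity covariance that has the following property. The output law $\pi$ of every backward process with $\mathsf L^2\le c\sqrt D$ satisfies $W_1(\mu,\pi)\ge c\sqrt D$.*

The proof is in Appendix A.3.

## 4 Conclusion

A logarithmic Poincaré constant does not make a distribution learnable, even on a manifold whose reach and spectral gap are of optimal order. Below $e^{cD/\log D}$ samples, generation, denoising and certification all fail. A nontrivial guarantee for diffusion models with polynomially many samples must therefore use some other property of the data.

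Two questions about $\mathcal P(D,\kappa)$ remain unanswered here. We have a matching upper bound only when $\kappa$ is a power of $D$. For constant $\kappa$, our lower bound is a polynomial in $D$ of degree $e^{c\kappa}$, and we do not know whether polynomially many samples suffice.

## A Omitted Proofs

### A.1 Proof of Lemma 3.5 for $A\le\kappa<A\log D$

We use sparse integer frequencies and remove the short ones with one random congruence. Put
$$k=\lceil64D/\kappa\rceil,\qquad w=\lceil e^{a_1\kappa}\rceil,\qquad W=16w .$$
Since $w\le2D^{1/4}$, we have $W\le\sqrt k$ for large $D$.

Let $\mathcal S$ be the set of vectors in $\{0,\pm1\}^k$ with exactly $W$ nonzero entries. Then $|\mathcal S|\ge(k/W)^W\ge k^{8w}$. Choose a prime $Q$ with $4(2k+1)^w\le Q\le8(2k+1)^w$. We have $Q\le k^{2w}$, so $N:=|\mathcal S|/Q\ge k^{6w}$. For $b$ uniform in $(\mathbb Z/Q\mathbb Z)^k$, let
$$\mathcal L=\{z\in\mathbb Z^k:\langle b,z\rangle\equiv0\bmod Q\}.$$

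*There are no short vectors.* An integer vector with $|z|^2\le w$ is a sum of $w$ vectors from $\{0,\pm e_1,\dots,\pm e_k\}$. So there are at most $(2k+1)^w$ of them. Each nonzero one belongs to $\mathcal L$ with probability $1/Q$. With probability at least $3/4$, none does.

*There are many vectors of weight $W$, evenly spread.* Put $V=N^{-1}\sum_{z\in\mathcal S\cap\mathcal L}zz^\top$, so that $\mathbb EV=(W/k)I$. Two vectors $z'\ne\pm z$ of $\mathcal S$ are linearly independent modulo $Q$, so they belong to $\mathcal L$ independently. Therefore
$$\mathbb E\|V-\mathbb EV\|_F^2\le2W^2/N .$$
By Chebyshev's inequality, with probability at least $1-32k^2/N>1/2$,
$$\tfrac34\tfrac WkI\preceq V\preceq\tfrac54\tfrac WkI .$$

Fix $b$ for which both events occur. Taking traces gives $|\mathcal S\cap\mathcal L|\ge3N/4$. Define $\Lambda$ by $\Lambda^*=\sqrt{k/W}\,\mathcal L$, and let $p$ be uniform on $\sqrt{k/W}\,(\mathcal S\cap\mathcal L)$.

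The second moment matrix of $p$ is at most $\frac53I$, and $|\langle\omega,x\rangle|\le\sqrt{kW}\|x\|_\infty$ on its support. So (2) holds with $\|x\|_*=2\sqrt{kW}\|x\|_\infty\ge2|x|$. Since $\Lambda\supset2\pi\sqrt{W/k}\,\mathbb Z^k$, we may take $R=2\pi W$. Then
$$k\log R\le\frac{65D}\kappa\big(\log(64\pi)+a_1\kappa\big)\le\alpha D .$$
Moreover $g\ge kw/W=k/16$, so $4D/g\le\kappa$. Finally $\beta\le4/(3N)\le k^{-5w}$, and for large $D$,
$$\log(1/\beta)\ge4.5\,w\log D\ge4\log D+H/2 .\qquad∎$$

### A.2 Proof of Lemma 3.6

By the moment estimates following (5) and Hölder's inequality, the map $(x,v)\mapsto\partial_v^2\Phi(x)$ is $C$-Lipschitz for $|v|=1$. Its values have norm $\sqrt3+o(1)$. We may therefore apply (3) to the four sets
$$\{\Phi(x)\},\qquad\{\partial_v\Phi(x)\},\qquad\{\partial_v^2\Phi(x)\},\qquad\{\Phi(x)-\Phi(y)\},$$
with $|v|=1$. As $\eta\le0.01$, we obtain
$$|F|\le1.01\sqrt D,\qquad|\partial_vF|\ge0.9\sqrt D,\qquad|\partial_v^2F|\le2\sqrt D .$$

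Let $r$ be the distance between $x$ and $y$ in $\mathbb T$, and put $\Delta=F(y)-F(x)$. If $r\le\frac12$, Taylor's formula gives $|\Delta|\ge(0.9r-r^2)\sqrt D\ge0.4r\sqrt D$. If $r\ge\frac12$, then (5) gives
$$|\Phi(x)-\Phi(y)|^2\ge2(1-e^{-1/8})-o(1)\ge0.48^2,$$
so $|\Delta|\ge0.47\sqrt D$. In both cases $|\Delta|\ge0.4\min(r,1)\sqrt D$. Thus $F$ is an injective immersion of a compact manifold, hence an embedding.

By Taylor's formula and the bound on $|F|$, the distance from $\Delta$ to the tangent space at $F(x)$ is at most
$$\min(r^2,3)\sqrt D\le3\min(r,1)^2\sqrt D\le\frac{20|\Delta|^2}{\sqrt D}.$$
Now (F3) gives the claim. ∎

### A.3 Proof of Theorem 3.9

*The distribution.* There are absolute constants $d_0,\delta\in(0,\infty)$, with $\delta\le1$, such that the following holds for all large even $m$ (Sipser and Spielman, 1996). Some matrix $B\in\{0,1\}^{(m/2)\times m}$ has $d_0$ ones per column and $2d_0$ per row, and every nonempty set $\mathcal J$ of at most $\delta m$ columns meets more than $d_0|\mathcal J|/2$ rows. Some row then meets $\mathcal J$ exactly once. Hence $\|B\|_{\rm op}\le C$, and
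$$\chi\in\mathbb Z^m\setminus\{0\},\quad B\chi=0\quad\Longrightarrow\quad|\chi|^2>\delta m .\tag{6}$$

Take $\theta_1,\dots,\theta_m$ uniform on $(\mathbb R/2\pi\mathbb Z)^{m/2}$ and $u$ uniform on $(\mathbb R/2\pi\mathbb Z)^m$, all independent. Put $\varphi_l=B^\top\theta_l+u$. Let $\mu$ be the law of
$$X(\theta,u)=\sqrt2\,(\cos\varphi_l,\sin\varphi_l)_{l\le m}\in\mathbb R^D,\qquad D=2m^2,$$
with the functions applied to each coordinate. Then $|X|=\sqrt D$.

*Isotropy and spectral gap.* As a function of $(\theta,u)$, the character $\exp(i\sum_l\langle\chi_l,\varphi_l\rangle)$ has frequency $(B\chi_1,\dots,B\chi_m,\sum_l\chi_l)$. By (6), it has mean zero whenever $0<\|\chi\|_1\le2$. So $\mu$ is centered with identity covariance.

Every nonzero frequency of this form satisfies
$$\sum_l|B\chi_l|^2+\frac1m\Big|\sum_l\chi_l\Big|^2\ge\delta .$$
Indeed, either some integer vector $B\chi_l$ is nonzero, or (6) applies to $\sum_l\chi_l$. For $h=f\circ X$, Parseval's identity and the chain rule give
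$$\operatorname{Var}h\le\frac1\delta\,\mathbb E\Big(|\nabla_\theta h|^2+\frac1m|\nabla_uh|^2\Big)\le\frac{2(\|B\|_{\rm op}^2+1)}\delta\,\mathbb E_\mu|\nabla f|^2 .$$
Thus $\mu\in\mathcal P(D,C)$.

*Each leaf is far from a typical point.* Call $\mathcal M_u=\{X(\theta,u)\}_\theta$ a leaf, and let $\mathcal H=\{B^\top\theta\}_\theta\subset(\mathbb R/2\pi\mathbb Z)^m$. For $r\le1$, the subgroup $\mathcal H$ is covered by $(C/r)^{m/2}$ balls of radius $r\sqrt m$. Its $r\sqrt m$-neighborhood therefore has measure at most $(C/r)^{m/2}(Cr)^m$. Fix an absolute constant $r$ for which this is at most $\frac12$.

Comparing chords with arcs gives, for every $u_0$,
$$\operatorname{dist}(X(\theta,u),\mathcal M_{u_0})^2\ge\frac{8m}{\pi^2}\operatorname{dist}(u-u_0,\mathcal H)^2 .$$
Hence $\mathbb E_\mu\operatorname{dist}(\cdot,\mathcal M_{u_0})\ge10\rho\sqrt D$, where $\rho=r/(10\pi)$.

*A concentrated law stays near one leaf.* Suppose $W_1(\mu,\pi)\le\rho\sqrt D$. Then at least half of the mass of $\pi$ lies within $2\rho\sqrt D$ of $\operatorname{supp}\mu$. Rounding $u$ to a grid of mesh $\rho$ moves $X$ by at most $\rho\sqrt D$, and this grid has at most $e^{Cm}$ points. So for some $u_0$, the 1-Lipschitz function $f=\operatorname{dist}(\cdot,\mathcal M_{u_0})$ satisfies
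$$\pi(f\le3\rho\sqrt D)\ge e^{-Cm},\qquad\mathbb E_\pi f\ge9\rho\sqrt D .$$
The law $\pi$ is a $\mathsf L$-Lipschitz image of a standard Gaussian. Gaussian concentration therefore gives $e^{-Cm}\le\exp(-18\rho^2D/\mathsf L^2)$, that is, $\mathsf L^2\ge18\rho^2D/(Cm)$. Since $m=\sqrt{D/2}$, this contradicts $\mathsf L^2\le c\sqrt D$ when $c$ is small enough. ∎
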